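# ON STABILITY OF THE FEASIBLE SET IN NONLINEAR OPTIMIZATION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Stability Theorem of Guddat, Jongen and Rückmann. It concerns the set

$$M[H,G]=\{x\in\mathbf R^n\mid H(x)=0,\ G(x)\ge 0\},$$

defined by fewer than $n$ equations of class $C^2$ and finitely many inequalities of class $C^1$. If this set is compact, it keeps its homeomorphism type under all small perturbations in the strong $C^1$-topology exactly when the Mangasarian–Fromovitz constraint qualification (MFCQ) holds throughout it. Two observations carry the proof. ($\mathscr A$) Where MFCQ holds, the constraints yield a chart that differs from the identity by a contraction. ($\mathscr B$) Where it fails, a $C^1$-small change of one constraint isolates the point. The argument also works for $C^1$ equations and, with a short addition, for noncompact sets.

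## 1. Introduction, main results

Fix a dimension $n$ and index sets $I=\{1,\dots,m\}$ and $J=\{1,\dots,s\}$, possibly empty. We always assume $m<n$. All constraint functions $h_i,g_j:\mathbf R^n\to\mathbf R$ are at least of class $C^1$. We collect them into one map $F=(H,G)=(h_1,\dots,h_m,g_1,\dots,g_s)$, with feasible set

$$M[F]=M[H,G]=F^{-1}(K),\qquad K=\{0\}^m\times[0,\infty)^s. \tag{1.1}$$

The active inequalities at $x$ are indexed by $J_0(x)=\{j\in J\mid g_j(x)=0\}$.

We write $\|\cdot\|$ for the Euclidean norm, $d$ for the Euclidean distance and $\|\cdot\|_\infty$ for the maximum norm. For $Q\subset\mathbf R^n$ put

$$\|F\|_Q=\sup_{x\in Q}\big(\|F(x)\|+\|DF(x)\|\big).$$

A basic neighborhood of $F$ in the strong (Whitney) topology $C^1_S$ is given by a continuous positive function $\varepsilon$. It consists of the maps $\tilde F$ with

$$\|\tilde F(x)-F(x)\|+\|D\tilde F(x)-DF(x)\|<\varepsilon(x)\quad\text{for all }x\in\mathbf R^n. \tag{1.2}$$

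For perturbations supported in a fixed compact set $Q$, smallness in this topology is just smallness of $\|\cdot\|_Q$.

We use two conditions on a point $\bar x\in M[F]$.

**(LI)** The family $Dh_i(\bar x)$, $Dg_j(\bar x)$ $(i\in I,\ j\in J_0(\bar x))$ is linearly independent.

**(MFCQ)** $DH(\bar x)$ has rank $m$, and its kernel contains a vector $\xi$ with $Dg_j(\bar x)\xi>0$ for all $j\in J_0(\bar x)$.

Such a $\xi$ is called an *MF-vector*. The first condition implies the second.

Theorems A and B below are due to Guddat, Jongen and Rückmann [4], whose lettering we keep. Our subject is Theorem B, and we obtain Theorem A on the way. Their Theorem C, a separate result on lower level sets of an objective function, is not treated here.

**THEOREM A (Manifold Theorem).** *If* (MFCQ) *holds throughout $M[F]$, then $M[F]$ is an $(n-m)$-dimensional topological manifold with boundary. Its boundary consists of the feasible points at which some inequality is active.*

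**DEFINITION 1.1.** Fix $r\in\{1,2\}$, and give $\mathscr F=C^r(\mathbf R^n,\mathbf R)^m\times C^1(\mathbf R^n,\mathbf R)^s$ the $C^1_S$-topology. For $F\in\mathscr F$, we call $M[F]$ *stable* if $M[\tilde F]$ is homeomorphic to $M[F]$ for all $\tilde F$ in some neighborhood of $F$ in $\mathscr F$.

**THEOREM B (Stability Theorem).** *Let $F\in\mathscr F$ have a compact feasible set. This set is stable if and only if* (MFCQ) *holds at each of its points.*

The theorem in [4] is the case $r=2$. There, sufficiency is proved by integrating vector fields, with separate constructions for inequalities and equations. The proof of necessity splits into three cases. It uses the Morse Lemma, the homotopy groups of a punctured quadratic cone, and a cell-attachment theorem for functions of maximum type.

The theorem was later extended to semi-infinite problems by Jongen, Twilt and Weber [8]; see also the survey [11]. Stability notions for noncompact feasible sets were studied by Rückmann [9] and by Jiménez and Rückmann [6]. For complementarity constraints, see Jongen, Rückmann and Shikhman [7] and the monograph [10].

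Our proof of Theorem B needs only calculus, separation of convex sets, the contraction principle and Sard's theorem. For sufficiency, we cut the perturbation into finitely many pieces, each supported in one chart. Each piece is then accounted for by an explicit change of charts. For necessity, one formula produces an isolated feasible point, however (MFCQ) fails, whereas a generic feasible set has no isolated points. No differential equation, Morse theory or algebraic topology is involved.

Several ingredients have predecessors.

- The minimum of the inequality constraints, and the comparison with a nearby system satisfying (LI), are taken from [4]. An isolated point also occurs there, in Subcase 1.a of the necessity proof. Our observation is that one can be produced in every case.
- Lipschitz coordinates built from minimum functions are familiar from Clarke's inverse function theorem [1] and its use in [7], [10]. Here a rescaling reduces the matter to the contraction principle.
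- Cutting a deformation into pieces with small supports is a standard device in topology (cf. [2]).
- The cut-off estimate in Lemma 2.3 is the usual one in $C^1$-perturbation theory (cf. [3]).

Section 2 contains four lemmas, two for each direction. The theorems are proved in Section 3. Section 4, on which nothing else depends, removes the compactness assumption.

## 2. Lemmas and preliminary results

**LEMMA 2.1.** *Let* (MFCQ) *hold at $\bar x\in M[F]$, and put $J_0=J_0(\bar x)$. After an affine change of coordinates and multiplication of the constraints by positive constants, we have $\bar x=0$ and, for all $x$,*

$$Dh_i(0)x=x_i\quad(i\in I),\qquad |Dg_j(0)x-x_n|\le\tfrac14\|x\|_\infty\quad(j\in J_0). \tag{2.1}$$

**PROOF.** Choose $v_1,\dots,v_m$ such that $DH(\bar x)v_i$ is the $i$th unit vector. Choose a basis $v_{m+1},\dots,v_n$ of $\ker DH(\bar x)$ in which $v_n$ is an MF-vector. (If $J_0=\varnothing$, any basis will do.) Divide $g_j$ by $Dg_j(\bar x)v_n$ for $j\in J_0$.

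For $t>0$, divide each $h_i$ by $t$, and use coordinates with origin $\bar x$ and basis $tv_1,\dots,tv_{n-1},v_n$. Then

$$Dh_i(0)x=x_i,\qquad Dg_j(0)x=x_n+t\sum_{k<n}a_{jk}x_k\quad(j\in J_0),$$

where the $a_{jk}$ do not depend on $t$. Take $t$ small. ∎

**LEMMA 2.2.** *Let* (MFCQ) *hold at $\bar x\in M[F]$. There are an arbitrarily small compact neighborhood $Q$ of $\bar x$ and a number $\delta>0$ with the following property. Suppose that two $C^1$-maps $F^0,F^1$ agree outside $Q$ and satisfy $\|F^a-F\|_Q<\delta$ for $a=0,1$. Then some homeomorphism of $\mathbf R^n$, equal to the identity outside $Q$, maps $M[F^0]$ onto $M[F^1]$.*

**PROOF.** The changes in Lemma 2.1, applied to all maps concerned, affect only the value of $\delta$. So we may assume $\bar x=0$ and (2.1). Choose a small cube $Q=[-\rho,\rho]^n$, and then $\delta>0$, such that every $\tilde F$ with $\|\tilde F-F\|_Q<\delta$ satisfies the following on $Q$:

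(a) $\tilde g_j>0$ for $j\notin J_0$;

(b) the functions $\tilde h_i(x)-x_i$ $(i\in I)$ and $\tilde g_j(x)-x_n$ $(j\in J_0)$ are $\frac12$-Lipschitz with respect to $\|\cdot\|_\infty$.

Here (b) follows from (2.1), continuity of $DF$ and the mean value theorem. For such an $\tilde F$ and $x\in Q$, define

$$\Phi_{\tilde F}(x)=\Big(\tilde h_1(x),\dots,\tilde h_m(x),\ x_{m+1},\dots,x_{n-1},\ \min_{j\in J_0}\tilde g_j(x)\Big), \tag{2.2}$$

and put

$$P=\{y\in\mathbf R^n\mid y_1=\dots=y_m=0,\ y_n\ge0\}.$$

If $J_0=\varnothing$, take $x_n$ as the last entry of (2.2) and omit the condition $y_n\ge0$. By (a),

$$x\in M[\tilde F]\iff\Phi_{\tilde F}(x)\in P\qquad(x\in Q). \tag{2.3}$$

A minimum of $\frac12$-Lipschitz functions is $\frac12$-Lipschitz. Hence, by (b), the map $E=\Phi_{\tilde F}-\mathrm{id}$ is $\frac12$-Lipschitz on $Q$ in the maximum norm. Let $\pi:\mathbf R^n\to Q$ be the $1$-Lipschitz map that truncates each coordinate to $[-\rho,\rho]$. Extend $\Phi_{\tilde F}$ to $\mathbf R^n$ by

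$$\Phi_{\tilde F}(x)=x+E(\pi(x)).$$

By the contraction principle, the equation $x=y-E(\pi(x))$ has exactly one solution for each $y$. Moreover,

$$\tfrac12\|x-x'\|_\infty\le\|\Phi_{\tilde F}(x)-\Phi_{\tilde F}(x')\|_\infty\le\tfrac32\|x-x'\|_\infty. \tag{2.4}$$

Thus $\Phi_{\tilde F}$ is a homeomorphism of $\mathbf R^n$ onto itself.

The maps $F^0$ and $F^1$ agree on $\partial Q$ by continuity, and $\pi$ sends the complement of $Q$ into $\partial Q$. Therefore $\Phi_{F^0}=\Phi_{F^1}$ outside $Q$, and

$$\psi=\Phi_{F^1}^{-1}\circ\Phi_{F^0}$$

is the identity there. Being bijective, $\psi$ maps $Q$ onto $Q$. By (2.3), it maps $M[F^0]\cap Q$ onto $M[F^1]\cap Q$. Outside $Q$ the two feasible sets coincide. ∎

**LEMMA 2.3.** *Let $F\in\mathscr F$, and let* (MFCQ) *fail at $\bar x\in M[F]$. Then every neighborhood of $F$ in $\mathscr F$ contains an $\tilde F$ for which $\bar x$ is an isolated point of $M[\tilde F]$.*

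**PROOF.** Assume $\bar x=0$ and put $J_0=J_0(0)$. There are numbers $\lambda_i\in\mathbf R$ and $\mu_j\ge0$, not all zero, such that

$$L=\sum_{i\in I}\lambda_ih_i+\sum_{j\in J_0}\mu_jg_j\quad\text{satisfies}\quad L(0)=0,\ \ DL(0)=0. \tag{2.5}$$

This is the usual dual form of the failure of (MFCQ). If the $Dh_i(0)$ are dependent, take $\mu=0$. Otherwise the subspace $\{(Dg_j(0)\xi)_{j\in J_0}\mid DH(0)\xi=0\}$ misses the open positive orthant, so it is orthogonal to some nonzero $\mu\ge0$. Then $\sum\mu_jDg_j(0)$ vanishes on $\ker DH(0)$ and is a combination of the $Dh_i(0)$.

Let $\zeta$ be a smooth function, supported in the unit ball and equal to $1$ near $0$. For $0<t\le1$ put

$$q(x)=L(x)+\|x\|^2,\qquad p_t(x)=\zeta(x/t)\,q(x).$$

By (2.5), we have $\|Dq\|=o(1)$ and $|q|=o(t)$ uniformly on the ball $\|x\|\le t$, as $t\to0$. The derivative of $\zeta(x/t)$ is $O(1/t)$. Hence $p_t\to0$ in the $C^1_S$-topology.

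If some $\mu_j$ is positive, replace that one $g_j$ by $g_j-p_t/\mu_j$. Otherwise choose $i$ with $\lambda_i\ne0$ and replace $h_i$ by $h_i-p_t/\lambda_i$. In the latter case $L$ involves only $H$, so $p_t$ is of class $C^r$. For small $t$ we thus obtain $\tilde F\in\mathscr F$ in the given neighborhood. The origin remains feasible, since $p_t(0)=0$.

The combination (2.5) formed with $\tilde F$ is $L-p_t$. It is nonnegative on $M[\tilde F]$, and it equals $-\|x\|^2$ near $0$. So $0$ is isolated in $M[\tilde F]$. ∎

The last lemma is standard. It rests on Sard's theorem: the critical values of a $C^\infty$-map between Euclidean spaces form a set of measure zero [5, Chapter 3].

**LEMMA 2.4.** *Let $F\in\mathscr F$ have a compact feasible set. Then every neighborhood of $F$ in $\mathscr F$ contains an $\hat F$ such that* (LI) *holds throughout $M[\hat F]$.*

**PROOF.** Take an open ball $B\supset M[F]$ and a smooth function $\zeta$ that equals $1$ on $B$ and has compact support $Z$. By mollification, choose a smooth map $R$ with $\|R-F\|_Z$ as small as we wish. Apply Sard's theorem to each of the finitely many subfamilies of components of $R$. This gives arbitrarily small $c\in\mathbf R^{m+s}$ such that $0$ is a regular value of every subfamily of components of $R-c$. Put

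$$\hat F=F+\zeta\cdot(R-c-F).$$

If $\|R-c-F\|_Z$ is small enough, then $\hat F$ lies in the given neighborhood and $M[\hat F]\subset B$. Indeed, $\hat F=F$ outside $Z$, and $d(F(x),K)$ has a positive lower bound on the compact set $Z\setminus B$. On $B$ we have $\hat F=R-c$, so (LI) holds by the choice of $c$. ∎

## 3. Proof of Theorems A, B and comments

**Proof of Theorem A.** Let $\bar x\in M[F]$, and take $\tilde F=F$ in (2.2). By (2.3), the homeomorphism $\Phi_F$ maps $M[F]\cap\operatorname{int}Q$ onto a relatively open subset of $P$. The set $P$ is a half-space or a linear space of dimension $n-m$. By (a) and (2.2), a point goes to the boundary of the half-space exactly when some inequality is active at it. ∎

**Proof of Theorem B.**

*Sufficiency part.* Cover $M[F]$ by the interiors of finitely many sets $Q_1,\dots,Q_N$ from Lemma 2.2, with constants $\delta_1,\dots,\delta_N$. Choose smooth functions $\theta_k\ge0$, supported in $Q_k$, whose sum is at most $1$ everywhere and equals $1$ on a bounded open set $U\supset M[F]$. (If $M[F]$ is empty, take $N=0$ and $U=\varnothing$.) Given $\tilde F\in\mathscr F$, put

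$$F^k=F+(\theta_1+\dots+\theta_k)(\tilde F-F),\qquad k=0,\dots,N.$$

By the product rule, there is an $\eta>0$ such that $\|\tilde F-F\|_{\mathbf R^n}\le\eta$ implies $\|F^k-F\|_{Q_l}<\delta_l$ for all $k,l$. The function

$$\varepsilon(x)=\min\{\eta,\ d(F(x),K)+d(x,\mathbf R^n\setminus U)\} \tag{3.1}$$

is continuous, and it is positive because $M[F]\subset U$. Let $\tilde F$ satisfy (1.2) with this $\varepsilon$.

The maps $F^{k-1}$ and $F^k$ agree outside $Q_k$. Lemma 2.2 therefore gives homeomorphisms

$$M[F]=M[F^0]\cong M[F^1]\cong\dots\cong M[F^N].$$

On $U$ we have $F^N=\tilde F$. A point $x\notin U$ is feasible for neither of these two maps, since

$$\|F^N(x)-F(x)\|\le\|\tilde F(x)-F(x)\|<d(F(x),K).$$

Hence $M[F^N]=M[\tilde F]$, and $M[F]$ is stable.

*Necessity part.* Suppose that (MFCQ) fails at some feasible point. In any neighborhood of $F$, take $\tilde F$ from Lemma 2.3 and $\hat F$ from Lemma 2.4. The set $M[\tilde F]$ has an isolated point. The set $M[\hat F]$ has none: by Theorem A it is a (possibly empty) manifold with boundary of dimension $n-m\ge1$. These two sets cannot both be homeomorphic to $M[F]$. ∎

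**REMARK 3.1.** By (2.4), the homeomorphism obtained in the sufficiency part is the restriction of a bi-Lipschitz homeomorphism of $\mathbf R^n$. The latter is the identity outside $Q_1\cup\dots\cup Q_N$.

**REMARK 3.2.** Lemma 2.3 exploits the fact that Definition 1.1 measures perturbations only up to first derivatives, even when $r=2$. It would be false for $C^2$-small perturbations. For example, an isolated zero of a continuous function on $\mathbf R^2$ is a local extremum, and a function $C^2$-close to $x_1^2-x_2^2$ has no local extremum near the origin. The topological arguments in [4] serve to handle such saddles. A $C^1$-small perturbation can turn them into extrema.

## 4. Some consequences

Remark 3.5 of [4] points out a difficulty for unbounded feasible sets: deleting one of infinitely many isolated points need not change the homeomorphism type. Our argument asks only whether an isolated point exists, so it is not affected. We record the result without claiming priority; compare [6], [9].

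**COROLLARY 4.1.** *Let $F\in\mathscr F$, with $m<n$ as before and $M[F]$ not necessarily compact. Then $M[F]$ is stable if and only if* (MFCQ) *holds at each of its points.*

**PROOF.** *Necessity part.* Compactness was used only in Lemma 2.4. We replace that lemma by two standard facts [5, Chapters 2 and 3]. First, smooth maps $\mathbf R^n\to\mathbf R^{m+s}$ are $C^1_S$-dense among $C^1$-maps. Second, the smooth maps transverse to finitely many given linear subspaces are $C^1_S$-dense among smooth maps (Thom's transversality theorem). A map transverse to all coordinate subspaces satisfies (LI) at every feasible point, as required.

*Sufficiency part.* For $l=0,1,\dots$, cover the compact set $M[F]\cap\{l\le\|x\|\le l+1\}$ by the interiors of finitely many sets $Q_k$, $k\in T_l$, from Lemma 2.2. Take the index sets $T_l$ disjoint, and choose these $Q_k$ inside the shell

$$A_l=\{x\mid l-\tfrac13<\|x\|<l+\tfrac43\}.$$

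The family of all $Q_k$ is locally finite. Choose $\theta_k$ and $U$ as in Section 3, now allowing $U$ to be unbounded. For any set $T$ of indices put

$$F_T=F+\sum_{k\in T}\theta_k\,(\tilde F-F).$$

Only finitely many supports meet a given $Q_k$. So the inequalities $\|F_T-F\|_{Q_k}<\delta_k$, for all $T$, follow from a single positive bound on $\|\tilde F-F\|_{Q_k}$. By local finiteness, we can enforce all these bounds by taking for $\eta$ in (3.1) a suitable continuous positive function; here $d(x,\varnothing)=\infty$. Let $\tilde F$ satisfy (1.2). As before, $M[F_T]=M[\tilde F]$ when $T$ contains all indices.

For any $T$ and $l$, finitely many applications of Lemma 2.2 give a homeomorphism of $\mathbf R^n$ that maps $M[F_T]$ onto $M[F_{T\cup T_l}]$ and is the identity outside $A_l$.

First take $T=\varnothing$ and $l$ even. The even shells are locally finite and have disjoint closures, so these homeomorphisms combine into one. Let $T'$ be the union of the $T_l$ with $l$ even. Then $F_{T'}$ equals $F_{T_l}$ on each even shell $A_l$, and equals $F$ elsewhere. Hence the combined homeomorphism maps $M[F]$ onto $M[F_{T'}]$. The same step with $T=T'$ and the odd shells maps $M[F_{T'}]$ onto $M[\tilde F]$. ∎
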